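\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\CT}[2]{\mathsf{CT}^{\mathsf{#1}}_{#2}}
\newcommand{\cctaa}{\CT{core}{\forall\forall}}
\newcommand{\sctaa}{\CT{std}{\forall\forall}}
\newcommand{\sctae}{\CT{std}{\forall\exists}}
\newcommand{\edge}{\mathbin{\triangleright}}
\newcommand{\dep}[1]{\xi_{\mathrm{#1}}}

\title{A short proof that core chase termination\\
on all instances is $\Pi^0_2$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chase repairs a database that violates a set of tuple generating
dependencies by adding tuples to it, and it may do so forever. Grahne and
Onet showed that it is undecidable whether the core chase with a given set
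of dependencies terminates on all instances. Their 2013 preprint calls the
problem {\sf coRE}-complete. The correct classification, now credited to
their journal version, is $\Pi^0_2$-complete.

We give a short proof of this classification. As in their paper,
dependencies may contain constants and several head atoms. We reduce from
the totality problem for register machines, using the usual Datalog
translation of the machine and four further dependencies, only one of which
is existential. The proof needs no case analysis of the input instance and
no description of the intermediate cores. It also shows that termination of
the standard chase on all instances is $\Pi^0_2$-complete for some branch,
and $\Pi^0_2$-hard for all fair branches.
\end{abstract}

\section{Introduction}

The chase began as a test for implication of database dependencies
\cite{MMS79}, and is now a basic tool in data exchange \cite{FKMP05} and in
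query answering over ontologies \cite{CGK08}. Its input is an instance $I$
and a set $\Sigma$ of tuple generating dependencies (tgd's), that is,
sentences
$$
\forall\bar x,\bar y\;\big(\alpha(\bar x,\bar y)\rightarrow
\exists\bar z\;\beta(\bar x,\bar z)\big)
$$
whose body $\alpha$ and head $\beta$ are conjunctions of atoms. Wherever a
body holds and its head does not, the chase adds the missing tuples. If this
process stops, it yields a finite universal model of $I$ and $\Sigma$. One
variation, the core chase, stops exactly when such a model exists
\cite{DNR08}.

The main theorem of Grahne and Onet \cite[Theorem~6]{GO13} concerns the
class $\cctaa$ of those $\Sigma$ for which the core chase stops on
\emph{every} instance. As printed there, it says that the class is
{\sf coRE}-complete. This needs a correction: the class is
$\Pi^0_2$-complete (\cite{GO18}; see the account in
\cite[Section~3]{CGLT25}). It is therefore {\sf coRE}-hard and not
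recursively enumerable, as claimed, but it is not in {\sf coRE}. The
corrected statement is the one we prove.

The original proof starts from uniform termination of word rewriting, and
lays out derivations as grids of nulls. Since the input instance need not
encode a word, further dependencies compute a transitive closure, detect
cycles, and saturate the cyclic instances. Acyclic instances are unravelled
into paths, which are then followed through the core computations. In
\cite{GO13} this takes eight lemmas and two intermediate theorems, on top of
the hardness result for word rewriting.

We start from the textbook $\Pi^0_2$-complete problem, whether a machine
halts on all inputs, and use two devices.
\begin{itemize}
\item A new null gets a successor only after it has traced a path from a
constant $0$ to a constant $c$. An infinite chase must therefore contain
such a path. Its length is the input of the machine.
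\item When the machine halts, $0$ becomes a successor of every new null, so
the chase stops.
\end{itemize}
Termination then follows from the \emph{presence} of the halting
computation, which cycles and spurious tuples in the instance cannot
destroy. For non-termination we write down one infinite model.

Both devices have precedents. Gogacz and Marcinkowski \cite{GM14} let each
element carry out a private computation before it may create another one,
and Larroque and Mani\`ere \cite{LM26} adapt their construction to the core
chase. These are reductions from the halting problem, so they give
{\sf RE}-hardness and not $\Pi^0_2$-hardness. The second device is a form of
the \emph{emergency brake} of Kr\"otzsch, Marx and Rudolph \cite{KMR19},
which Carral et al.\ \cite{CLMT22,CGLT25} use to prove lower bounds for the
standard chase on all branches. Simulating counter machines in Datalog is
classical; see for example \cite{GMSV93}. Our contribution is the short
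proof that results when the private computation only certifies the input,
and halting applies the brake. We do not claim the classifications
themselves as new.

\subsubsection*{Paper outline}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:term}
recalls the termination classes, proves the main theorem, and derives the
companion results of \cite{GO13} from the same reduction.
Section~\ref{sec:concl} concludes. The Appendix reproves two standard facts
about the chase and treats the variant with a denial constraint.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Instances and homomorphisms.}
An \emph{instance} is a finite set of relational atoms whose arguments are
constants or nulls. A \emph{homomorphism} from a set of atoms $A$ to a set
of atoms $B$ is a mapping $h$ that fixes all constants and satisfies
$h(A)\subseteq B$. If there is one, we say that $A$ \emph{maps into} $B$.
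The \emph{core} of an instance is a smallest subinstance into which it maps.
It is unique up to isomorphism, and all its endomorphisms are automorphisms.

\medskip
\noindent{\bf Dependencies and models.}
Sets of tgd's are finite. As in \cite{GO13}, tgd's may contain constants. We
omit universal quantifiers. A \emph{model} of $I$ and $\Sigma$ is a finite
or infinite set of atoms that satisfies $\Sigma$ and into which $I$ maps. A
\emph{universal model} is a finite model that maps into every model.

\medskip
\noindent{\bf The chase.}
A \emph{trigger} on $I$ is a pair $(\xi,h)$, where
$\xi=\alpha\rightarrow\beta$ is in $\Sigma$ and $h$ assigns values to the
variables of $\alpha$ so that $h(\alpha)\subseteq I$. It is \emph{active} if
no extension of $h$ sends $\beta$ into $I$. \emph{Firing} it adds $h(\beta)$
to $I$, with fresh nulls for the existential variables.

A \emph{standard chase sequence} $I=I_0,I_1,\ldots$ fires one active trigger
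in each step. We require it to be \emph{fair}: a trigger that is active at
some stage is inactive at a later stage. Hence the union of the sequence
satisfies $\Sigma$. Fair sequences always exist, since triggers can be
served in order of appearance.

A step of the \emph{core chase} fires all active triggers simultaneously and
takes the core of the result. The core chase stops when no trigger is
active. For either variation, to \emph{terminate} means to be finite.

\section{Chase termination on all instances}\label{sec:term}

\subsection{Termination classes}

We use the notation of \cite{GO13}. A set $\Sigma$ belongs to $\sctaa$ if on
every instance all standard chase sequences terminate, and to $\sctae$ if on
every instance at least one does. It belongs to $\cctaa$ if the core chase
terminates on every instance.

The following well-known facts are all that we need about cores. A proof is
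included in the Appendix.

\begin{proposition}[\cite{FKMP05,DNR08}]\label{prop:basic}
Let $I$ be an instance and $\Sigma$ a set of tgd's.
\begin{enumerate}
\item If the core chase on $I$ terminates, its result is a universal model
of $I$ and $\Sigma$.
\item If some standard chase sequence on $I$ terminates, so does the core
chase on $I$.
\end{enumerate}
In particular, $\sctaa\subseteq\sctae\subseteq\cctaa$.
\end{proposition}

\subsection{Undecidability of termination}

A set is in $\Pi^0_2$ if it has the form
$\{e:\forall a\,\exists b\;R(e,a,b)\}$ with $R$ decidable. Hardness refers
to computable many-one reductions. Our goal is the following theorem. Its
first part is the corrected form of Theorems~6 and~7 of \cite{GO13}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item The membership problems for $\cctaa$ and $\sctae$ are
$\Pi^0_2$-complete.
\item Every class $\mathcal C$ with
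$\sctaa\subseteq\mathcal C\subseteq\cctaa$ is $\Pi^0_2$-hard.
\end{enumerate}
\end{theorem}

\noindent{\bf Register machines.}
A machine $M$ has $k\geq1$ registers holding natural numbers, and finitely
many states, including an initial state $s$ and a final state $f$. Each
state $p\neq f$ carries one instruction, of one of two kinds:
\begin{itemize}
\item $\mathit{inc}(j,q)$: add one to register $j$ and go to $q$;
\item $\mathit{dec}(j,q,r)$: if register $j$ is positive, subtract one from
it and go to $q$; otherwise go to $r$.
\end{itemize}
The run on input $n$ starts in the configuration $(s;n,0,\ldots,0)$, and it
\emph{halts} if it reaches $f$. We call $M$ \emph{total} if it halts on
every input $n\geq1$.

Totality is $\Pi^0_2$-hard. Indeed, the set of indices $e$ for which the
partial recursive function $\varphi_e$ is total is $\Pi^0_2$-complete
\cite{Rog67}, and from $e$ one can compute a register machine that halts on
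$n\geq1$ exactly when $\varphi_e(n-1)$ is defined \cite{SS63,Min67}.

\medskip
\noindent{\bf The reduction.}
We use two distinct constants $0$ and $c$, two binary relations $S$ and $T$,
and a $k$-ary relation $Q_p$ for each state $p$. Throughout,
$$
x\edge y\qquad\text{abbreviates the two atoms}\qquad S(x,y),\;T(y,0).
$$
When both atoms are present we call $x\edge y$ an \emph{edge}. Paths and
cycles consist of edges, and may repeat elements. Homomorphisms preserve
edges, because they fix $0$.

The set $\Sigma_M$ contains the four dependencies
\begin{alignat*}{2}
\dep{walk}&:\qquad & T(x,u),\;u\edge v\;&\rightarrow\;T(x,v),\\
\dep{grow}&: & T(x,c)\;&\rightarrow\;\exists y\;\;x\edge y,\;S(y,0),\\
\dep{start}&: & T(c,0)\;&\rightarrow\;Q_s(c,0,\ldots,0),\\
\dep{stop}&: & Q_f(z_1,\ldots,z_k)\;&\rightarrow\;0\edge0,
\end{alignat*}
and the following \emph{instruction dependencies} for each state $p\neq f$.
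Here $\bar x=x_1,\ldots,x_{j-1}$ and $\bar z=z_{j+1},\ldots,z_k$.
\begin{alignat*}{2}
\text{If $p$ carries }&\mathit{inc}(j,q): &
 Q_p(\bar x,u,\bar z),\;u\edge v\;&\rightarrow\;Q_q(\bar x,v,\bar z).\\
\text{If $p$ carries }&\mathit{dec}(j,q,r):\qquad &
 Q_p(\bar x,v,\bar z),\;u\edge v\;&\rightarrow\;Q_q(\bar x,u,\bar z),\\
 & & Q_p(\bar x,0,\bar z)\;&\rightarrow\;Q_r(\bar x,0,\bar z).
\end{alignat*}

Read $T(x,u)$ as ``a token belonging to $x$ has reached $u$.'' Each null is
created with a token at $0$, and is owed a successor once the token reaches
$c$. The atom $S(y,0)$ in $\dep{grow}$ is the brake: it turns into an edge
from $y$ to $0$ when $T(0,0)$ is derived.

The first lemma says that any path from $0$ to $c$ forces a run of the
machine.

\begin{lemma}\label{lem:run}
Let $J$ be a finite or infinite set of atoms that satisfies $\Sigma_M$ and
contains a path $0=a_0\edge a_1\edge\cdots\edge a_n=c$. Then this path
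extends to an infinite path in $J$. If moreover $M$ halts on $n$, then $J$
contains a $Q_f$-atom.
\end{lemma}

\begin{proof}
We have $n\geq1$, since $c\neq0$. Suppose the path has been extended up to
$a_i$, where $i\geq n$. The edge $a_{i-1}\edge a_i$ includes the atom
$T(a_i,0)$. Using $\dep{walk}$ along $a_0,\ldots,a_n$ we get
$T(a_i,c)\in J$, and then $\dep{grow}$ gives an edge $a_i\edge a_{i+1}$.
This proves the first claim.

Next, if the run on $n$ reaches $(p;m_1,\ldots,m_k)$, then
$Q_p(a_{m_1},\ldots,a_{m_k})\in J$. For the initial configuration this
follows from $\dep{start}$, since the edge $a_{n-1}\edge c$ includes
$T(c,0)$. The instruction dependencies carry it through each step: an
increment from $m$ uses $a_m\edge a_{m+1}$, a decrement from $m>0$ uses
$a_{m-1}\edge a_m$, and the zero branch uses $a_0=0$. The second claim is
the case $p=f$.
\end{proof}

The $a_i$ need not be distinct, and $J$ may contain many other $Q_p$-atoms.
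This is why we can now handle all instances at once.

\begin{lemma}\label{lem:total}
If $M$ is total, then $\Sigma_M\in\sctaa$.
\end{lemma}

\begin{proof}
Suppose that $I_0,I_1,\ldots$ is an infinite standard chase sequence. Its
union $J$ satisfies $\Sigma_M$. Call a null \emph{new} if it is created
during the sequence. Only finitely many elements of $J$ are not new. Every
step adds an atom, so there are infinitely many new nulls. They are all
created by $\dep{grow}$, which fires at most once for each value of $x$.
Therefore
\begin{equation}
\text{$\dep{grow}$ fires with $x=b$ for infinitely many new nulls $b$.}
\tag{$*$}
\end{equation}

Take one such $b$, so that $T(b,c)\in J$. Since $b$ is new, an atom $T(b,v)$
can enter the sequence in only two ways. Either $v=0$ and the atom is
created together with $b$, or $\dep{walk}$ derives it from an earlier atom
$T(b,u)$ and an edge $u\edge v$. Tracing $T(b,c)$ backwards, we obtain a
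path from $0$ to $c$ in $J$.

As $M$ is total, Lemma~\ref{lem:run} gives a $Q_f$-atom in $J$. By
$\dep{stop}$, some $I_m$ contains $S(0,0)$ and $T(0,0)$. Now every new null
$b$ is created together with $S(b,0)$, and for $x=b$ and $y=0$ the head of
$\dep{grow}$ reads
$$
S(b,0),\quad T(0,0),\quad S(0,0).
$$
So from stage $m$ on, no trigger of $\dep{grow}$ that sends $x$ to a new
null is active. This contradicts~$(*)$.
\end{proof}

For $n\geq1$, let $P_n$ be the instance consisting of a path of length $n$
from $0$ to $c$ through distinct constants.

\begin{lemma}\label{lem:diverge}
If $M$ does not halt on $n\geq1$, then $P_n$ and $\Sigma_M$ have no
universal model.
\end{lemma}

\begin{proof}
Identify the natural numbers with distinct constants so that $P_n$ is the
path $0\edge1\edge\cdots\edge n$. In particular $c=n$. Let
\begin{align*}
K\;=\;&\{\,S(i,i+1),\;S(i+1,0),\;T(i+1,j)\;:\;i,j\geq0\,\}\\
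&\cup\;\{\,Q_p(\bar m)\;:\;\text{the run on $n$ reaches }(p;\bar m)\,\}.
\end{align*}
Since $T(0,0)\notin K$, the edges of $K$ are exactly the pairs
$i\edge(i+1)$. Thus $K$ contains $P_n$ and has no cycle.

We check that $K$ satisfies $\Sigma_M$. For $\dep{walk}$, whether $T(x,u)$
holds does not depend on $u$. For $\dep{grow}$, take $y=x+1$. The head of
$\dep{start}$ is the initial configuration, and the body of $\dep{stop}$ has
no match. Finally, since the edges are the true successor relation, each
match of an instruction dependency leads from a configuration of the run to
the next one.

Now let $U$ be any finite model of $P_n$ and $\Sigma_M$. By
Lemma~\ref{lem:run} it contains an infinite path, and hence a cycle. So $U$
does not map into the model $K$, and is not universal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\Sigma_M$ is computable from $M$. If $M$ is total, then
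$\Sigma_M\in\sctaa$ by Lemma~\ref{lem:total}. If it is not, then
$\Sigma_M\notin\cctaa$ by Lemma~\ref{lem:diverge} and
Proposition~\ref{prop:basic}. This proves part~2. By the inclusions in
Proposition~\ref{prop:basic}, it also proves the hardness in part~1.

For the upper bounds, membership in either class says that for every
instance there exists a terminating chase sequence of the relevant kind.
Instances can be enumerated, and it is decidable whether a given finite list
of instances is such a sequence. Both classes are thus in $\Pi^0_2$.
\end{proof}

\subsection{Further consequences}

Like the reduction in \cite{GO13}, ours also recovers the result of Deutsch,
Nash and Remmel on termination for a given instance.

\begin{corollary}[cf.\ \cite{DNR08}]
It is {\sf RE}-complete to decide, given $\Sigma$, whether the core chase
with $\Sigma$ terminates on $P_1=\{S(0,c),T(c,0)\}$.
\end{corollary}

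\begin{proof}
Running the chase shows membership in {\sf RE}. We reduce from halting on
input $1$. If $M$ does not halt on $1$, apply Lemma~\ref{lem:diverge}. If it
does, the proof of Lemma~\ref{lem:total} applies to sequences starting from
$P_1$, with the path $0\edge c$ in place of the traced one. In both cases
Proposition~\ref{prop:basic} transfers the conclusion to the core chase.
\end{proof}

Theorem~8 of \cite{GO13} treats termination on all branches when a
\emph{denial constraint} $\alpha\rightarrow\bot$ is allowed. Firing such a
constraint ends the chase. For the standard chase,
Theorem~\ref{thm:main} already gives $\Pi^0_2$-hardness without one. There
is no matching upper bound, since Carral et al.\ \cite{CGLT25} have shown
that $\sctaa$ is $\Pi^1_1$-complete. For the other two variations, the
Appendix recalls the definitions and proves the corrected statement.

\begin{theorem}\label{thm:denial}
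For sets consisting of tgd's and one denial constraint, termination of all
fair oblivious chase sequences on all instances is $\Pi^0_2$-complete. The
same holds for the semi-oblivious chase.
\end{theorem}

Finally, the schema of $\Sigma_M$ depends on $M$, whereas the reduction in
\cite{GO13} has a fixed schema of arity three. This difference can be
removed. Minsky's simulation of $k$ registers by two \cite{Min67} stores the
register contents as the exponents of the first $k$ primes in one positive
integer. It accesses that integer only by multiplication and attempted
division by those primes, so every $n\geq1$ is a valid code. Prefix $M$ with
instructions that empty registers $2,\ldots,k$ and increment register $1$.
The two-register simulation of the resulting machine is total if and only if
$M$ is. We may therefore take $k=2$ and write $Q(p,x,y)$ for $Q_p(x,y)$,
with a constant for each state. The proofs are unchanged, and the schema is
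$\{S,T,Q\}$.

\section{Conclusions}\label{sec:concl}

We have reproved that core chase termination on all instances is
$\Pi^0_2$-complete, with one existential dependency and three short lemmas.
The saving comes from asking little of the simulation. On an arbitrary
instance it only has to include the true run, and it has to be exact only in
a single model of our choosing. The reduction does use a head with several
atoms, to attach the brake to each null as it is created. We make no claim
about tgd's with single-atom heads.

\appendix
\section*{Appendix}

\subsection*{Termination classes}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Let $g$ be a homomorphism from $A$ to $B$, and $(\xi,h)$ a trigger on $A$.
If $(\xi,g\circ h)$ is not active on $B$, then $g$ extends to the result of
firing $(\xi,h)$: send the fresh nulls to the witnesses in $B$. By
induction, every instance obtained from $I$ by firing triggers and taking
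cores maps into every model of $I$ and $\Sigma$. Also, $I$ maps into every
such instance. The last instance of a terminating core chase satisfies
$\Sigma$, so part~1 follows.

For part~2, let $I_0,\ldots,I_m$ be a terminating standard sequence on $I$,
and suppose that the core chase $I=C_0,C_1,\ldots$ is infinite. Once all
active triggers on $C_i$ have been fired, every trigger on $C_i$ is
inactive. The observation above therefore shows, by induction, that $I_i$
maps into $C_i$ for all $i\leq m$. Hence $I_m$ maps into the core
$C=C_{m+1}$. Conversely, $C$ maps into the model $I_m$. The composite is an
automorphism of $C$, so we can choose homomorphisms $g:C\to I_m$ and
$g':I_m\to C$ with $g'\circ g$ the identity. Now $g$ carries any trigger on
$C$ to $I_m$, where its head has witnesses, and $g'$ carries these back.
Thus $C$ satisfies $\Sigma$ and the core chase stops there, a contradiction.
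\end{proof}

\subsection*{Denial constraints}

A fair \emph{oblivious} sequence \cite{CGK08} fires each trigger that arises
exactly once, whether it is active or not. A fair \emph{semi-oblivious}
sequence \cite{Mar09} does the same, but identifies triggers of one
dependency that agree on the variables shared by its body and head. Either
sequence is cut off, and counts as terminating, when it fires a denial
constraint. The following proof covers both variations.

\begin{proof}[Proof of Theorem~\ref{thm:denial}]
Replace $\dep{stop}$ in $\Sigma_M$ by $Q_f(z_1,\ldots,z_k)\rightarrow\bot$.

Let $M$ be total, and suppose that there is an infinite fair sequence, with
union $J$. By fairness $J$ has no $Q_f$-atom and satisfies the remaining
tgd's, so it satisfies $\Sigma_M$. No trigger fires twice, so $J$ is
infinite. The only body variable of $\dep{grow}$ is $x$, so $(*)$ holds as
before. As in Lemma~\ref{lem:total}, we trace a path from $0$ to $c$ in $J$.
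Lemma~\ref{lem:run} then gives a $Q_f$-atom, a contradiction.

Suppose instead that $M$ does not halt on $n\geq1$. Every instance of a
sequence starting from $P_n$ maps into the model $K$ of
Lemma~\ref{lem:diverge}, by the observation that opens the preceding proof.
Hence no $Q_f$-atom ever appears. A terminating sequence would therefore end
in a finite model of $P_n$ and $\Sigma_M$ that maps into $K$, which the
proof of that lemma excludes. This establishes hardness.

For the upper bound, name each null after the existential variable and the
trigger (or class of identified triggers) that creates it. On a given
instance, all fair sequences for the tgd's alone then have the same union,
namely the least superset of the instance that is closed under firing. With
the denial constraint added, a fair sequence terminates exactly when this
union is finite or contains a match of the constraint's body. So all fair
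sequences terminate if one does. Membership thus says that every instance
has a terminating sequence, which is a $\Pi^0_2$ condition.
\end{proof}

\end{document}
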